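# What Few Samples Can Reveal: An All-or-Nothing Threshold for Best-Fit Kernels on White Gaussian Images

Claude

*Autonomous unpublished manuscript*

## Abstract

A best-fit kernel compares two images through their largest inner product over a group of transformations. It has been recommended for learning from few samples in place of the average-fit kernel, whose linear version sees only brightness under translations. We determine how many samples the best-fit kernel needs before it sees more. Our images are white Gaussian with $m$ pixels. The group consists of the cyclic translations, or is any freely acting group of at least $m^a$ pixel permutations, with $a>0$ fixed.

With $n\le(1-\epsilon)m$ training images, we show that the best-fit similarities of a test image are its linear average-fit similarities plus independent noise scaled by the image contrasts, up to vanishing total variation distance. This holds jointly with the training set and with any label that has boundedly many classes and whose rule is fixed before sampling. No predictor using these similarities, linear or otherwise, can therefore do asymptotically better than one using only the group average and the norm of the test image. The range is sharp, since $m+1$ similarities almost surely determine the image up to a transformation.

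## 1 Introduction

When labeled images are scarce, it is natural to build known invariances into the classifier. A kernel method can do this by averaging the similarity of two images over all transformations, or by keeping its maximum.

Liu, Kumar, Zhou and Liu [1] advocate the maximum, which they call the *best-fit* kernel. They observe that the linear *average-fit* kernel for translations reduces an image to its brightness. They also prove that, under a Gaussian model for images with $m$ pixels, the best-fit Gram matrix is positive definite with high probability. Their sample range is widest for white images, where it is $\sqrt m$ up to logarithms. One would like to extend this to a guarantee that the kernel retains information useful for classification.

We show that, for white images, there is no such guarantee below $(1-\epsilon)m$ samples. In that range the best-fit similarities of a test image can be simulated from the training set, the brightness and norm of the test image, and fresh noise. Even an observer who holds the true label cannot detect the substitution. This gives a lower bound for every labeling rule and every way of processing the similarities, including support-vector machines (SVMs), nearest neighbors and neural networks.

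The transition is abrupt. With $m+1$ training images, the same similarities identify the test image up to a transformation. For invariant labels, the best achievable error thus drops to the Bayes error within a window of $o(m)$ samples.

The loss below the threshold is caused by maximization. For a simple texture label and $n=3m/4$, every best-fit predictor has error tending to $1/2$. The quadratic average-fit similarities determine that label exactly, and even the plain linear kernel permits a limiting error below $1/4$.

These results concern white Gaussian images and base kernels built from the global inner product. They are consistent with the theorems of [1] and with its experiments on handwritten characters, which are far from white.

### 1.1 Background

A kernel classifier sees a test image $X$ through the numbers $K(X_1,X),\dots,K(X_n,X)$. For the linear kernel, these give the projection of $X$ onto the span of the training images, so information accumulates gradually with $n$.

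For the best-fit kernel, each number is an inner product with a transformed training image, but the transformation is not reported. Two test images with nearly orthogonal transforms give almost independent values unless they nearly coincide after alignment. The similarities therefore behave like a hash of the orbit of $X$. Our proof makes this precise.

### 1.2 Related Work

Earlier work falls into two groups.

**Transformation-Invariant Kernels.** Best-fit kernels are closely related to jittering kernels [2], and have also been used in Bayesian optimization [3]. For average-fit kernels, Mei, Misiakiewicz and Montanari [4] show that cyclic invariance saves a factor $m$ in the sample size of ridge regression.

The vector of best-fit similarities is the *max filter bank* of Cahill, Iverson, Mixon and Packer [5], who show that $2m$ generic templates separate all orbits of a finite group. Mixon and Qaddura [6] study its injectivity, stability and positive definiteness. Our Theorem 2 is a routine variant of the dimension argument in [5, 7]. The new result is Theorem 1. Failure of injectivity with few templates says only that some information is lost. We show that essentially all information about any prescribed label is lost, apart from two explicit statistics.

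**Information-Theoretic Thresholds.** For the group $\{\pm I\}$, best-fit similarities are real phase retrieval measurements. Mondelli and Montanari [8] show that weak recovery then begins at $n=m/2$, well before exact recovery. We use a second moment of the same form as theirs. The use of collision probabilities to prove independence from side information comes from the leftover hash lemma [9].

All-or-nothing transitions are known for sparse regression and noiseless discrete channels [10, 11], and we borrow the idea of truncating the second moment from that literature. Our signal is dense, and our observations are exact real numbers. Lemma 3 is related to the bounds of Fang, Koike, Liu and Zhao [12] on the first three derivatives of Gaussian polytope probabilities. We need higher orders and relative errors, which we obtain for nearly uncorrelated variables.

## 2 The Information in Transformation-Invariant Kernels

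Write $\mathcal S=\{(X_1,y_1),\dots,(X_n,y_n)\}$ for the training set and $(X,y)$ for the test pair. Images lie in $\mathbb R^m$, labels lie in a finite set $\mathcal Y$, and $|\cdot|$ is the Euclidean norm on vectors.

### 2.1 Transformation Groups and Their Kernels

**Assumption 1.** (i) The training and test pairs are i.i.d., with $X\sim\mathcal N(0,I_m)$. The conditional law of $y$ given $X$ is arbitrary and may depend on $m$. (ii) The group $\mathcal G$ consists of $N\ge m^a$ permutations of the pixels, where $a\in(0,1]$ is fixed. No element other than the identity fixes a pixel.

**Example 1.** The cyclic translations of an $m_1\times m_2$ array satisfy (ii) with $N=m$. The rotations in [1] act on $m_1$ annuli of $m_2$ pixels each, and satisfy (ii) whenever $m_2\ge m^a$.

The two linear invariant kernels are

$$
K_{best}(x,x')=\max_{g\in\mathcal G}\frac{\langle gx,x'\rangle}{m},\qquad
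K_{avg}(x,x')=\frac1N\sum_{g\in\mathcal G}\frac{\langle gx,x'\rangle}{m}.
$$

Let $\Pi=N^{-1}\sum_g g$ be the orthogonal projection onto the invariant images. For translations, $\Pi x$ records the brightness of $x$. For rotations, it records the brightness of each annulus. Define

$$
\mathcal V=\ker\Pi,\qquad d=\dim\mathcal V=m-m/N,\qquad M(u,v)=\max_g\langle gu,v\rangle,
$$

and call $r(x)=|x-\Pi x|$ the contrast of $x$. Each $g$ fixes $\Pi x$ and preserves $\mathcal V$, so

$$
K_{best}(x,x')=K_{avg}(x,x')+\frac1m M(x-\Pi x,\;x'-\Pi x'). \tag{1}
$$

### 2.2 Best-Fit Kernels with Fewer Samples than Pixels

Our main result says that the last term of (1) can be replaced by noise.

**Theorem 1.** *Fix $\epsilon\in(0,1/2]$. Under Assumption 1, there are $c>0$ and $m_0$, depending only on $\epsilon$ and $a$, such that the following holds for $m\ge m_0$ and $n\le(1-\epsilon)m$. There is a probability density $\hat q$, depending only on $m$ and $N$, for which the variables*

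$$
\tilde K_j=K_{avg}(X_j,X)+\frac{r(X_j)\,r(X)}{m\sqrt d}\,\xi_j,
$$

*with $\xi_1,\dots,\xi_n$ drawn i.i.d. from $\hat q$ independently of everything else, satisfy*

$$
d_{TV}\Big(\big(\mathcal S,y,\Pi X,|X|,(K_{best}(X_j,X))_{j\le n}\big),\ \big(\mathcal S,y,\Pi X,|X|,(\tilde K_j)_{j\le n}\big)\Big)\le|\mathcal Y|\,m^{-c}.
$$

The density $\hat q$ is close to that of the maximum of $N$ independent standard normal variables.

*Outline of proof.* The full proof is in Appendix B. We take two independent test directions $u,u'\in\mathcal V$ and estimate the density with which a random training image gives both the same similarity. There are three regimes.

1. If all correlations $\langle gu,u'\rangle$ are small, we expand the joint density in them. The linear term vanishes. The mean of the quadratic term cancels once the contrast of the training image is held fixed.
2. If the correlations are larger but bounded away from $\pm1$, the two maxima are still nearly independent. This is where a large group is needed.
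3. If the largest absolute correlation is $1-\delta$ with $\delta$ small, each sample contributes a factor $O(\delta^{-1/2})$. Such pairs have probability about $(2\delta)^{m/2}$, which compensates when $n\le(1-\epsilon)m$. ∎

Call any function of $\mathcal S$, $\Pi X$, $|X|$ and $(K_{best}(X_j,X))_{j\le n}$ a *best-fit predictor*. It may be randomized, use unlimited computation, and depend on the labeling rule. Let $\mathrm{err}_0$ be the smallest error probability of a function of $(\Pi X,|X|)$ alone.

**Corollary 1.** *Under the conditions of Theorem 1, every best-fit predictor has error probability at least $\mathrm{err}_0-|\mathcal Y|m^{-c}$.*

*Proof.* Replacing the similarities by the $\tilde K_j$ changes the error probability by at most $|\mathcal Y|m^{-c}$. The predictor then depends only on $(\Pi X,|X|)$ and on variables independent of $(X,y)$. ∎

Appendix D extends this to polynomial and radial basis function (RBF) base kernels.

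### 2.3 Best-Fit Kernels with More Samples than Pixels

**Theorem 2.** *Under Assumption 1, let $n\ge m+1$. Almost surely, every $x'$ with $K_{best}(X_j,x')=K_{best}(X_j,X)$ for all $j\le n$ lies in the orbit $\mathcal GX$. If the conditional law of the label is $\mathcal G$-invariant, some best-fit predictor therefore attains the Bayes error.*

The proof is in Appendix C.

**Remark.** Theorem 2 concerns information only. Its predictor knows the labeling rule and need not be efficient. It shows that the factor $1-\epsilon$ in Theorem 1 and Corollary 1 cannot be replaced by $1+\epsilon$.

### 2.4 Comparison with the Average-Fit and Base Kernels

**Example 2.** Take the translation group with $m_1\ge3$, and let $T$ shift the first coordinate by one pixel. Set

$$
f(x)=\langle x,Tx\rangle,\qquad y=\operatorname{sign}f(X).
$$

This invariant label records whether neighboring pixels are positively correlated. Table 1 compares three kernels when $n/m\to\alpha$. In each row the predictor may know $f$ and the training images, as in Corollary 1.

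**Table 1.** Smallest limiting error for Example 2. The first two entries of the middle column hold for all $0<\alpha<1$.

| Kernel | $1/2<\alpha<1$ | $\alpha>1$ |
|---|---|---|
| Best-fit | $1/2$ | $0$ |
| Linear, without invariance | at most $\arccos(\alpha)/\pi$ | $0$ |
| Average-fit, quadratic base kernel | $0$ | $0$ |

Write $f(x)=x^\top Ax$ with $A=(T+T^\top)/2$. Then $\operatorname{tr}A=0$, $\operatorname{tr}A^2=m/2$ and $\|A\|\le1$, so $f(X)/\sqrt m$ is asymptotically standard normal.

*Best-fit.* We have $f(X)=|\Pi X|^2+f(X-\Pi X)$, and $|\Pi X|^2$ is bounded in probability. With probability tending to one, $y$ thus equals a function of the direction of $X-\Pi X$. That direction is independent of $(\Pi X,|X|)$, so $\mathrm{err}_0\to1/2$. Corollary 1 and Theorem 2 give the first row.

*Linear.* The similarities determine $PX$, where $P$ projects onto the span of the training images. For $\alpha>1$ we have $P=I$. For $\alpha<1$, orthogonal invariance gives

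$$
\mathbb E P_{ij}P_{kl}=(\alpha^2+o(1))\delta_{ij}\delta_{kl}+O(1/m)(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}).
$$

Hence $\mathbb E\operatorname{tr}(APAP)=(\alpha^2+o(1))m/2$, and also $\mathbb E\operatorname{tr}(AP)=0$. Both traces are $O(\sqrt m)$-Lipschitz functions of a Haar rotation, so they fluctuate by $O(1)$. Centered Gaussian quadratic forms of bounded operator norm, divided by $\sqrt m$, are jointly asymptotically normal. The limiting correlation of $f(X)$ and $f(PX)$ is $\alpha$, so their signs disagree with probability tending to $\arccos(\alpha)/\pi$.

*Average-fit.* For $\gamma>0$, the group averages of the functions $(1+\gamma\langle x,\cdot\rangle/m)^2$ span the invariant polynomials of degree at most two. This space is spanned by $1$, the brightness and the forms $\langle x,gx\rangle$. Since $g$ and $g^{-1}$ give the same form, its dimension is at most $m/2+4$. The averaged function depends polynomially on $x$, so each sample almost surely enlarges the span until it is full. For $n\ge m/2+4$, the value $f(X)$ is then a linear combination of the similarities.

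## 3 Concluding Remarks

On white Gaussian images, the best-fit kernel of a large freely acting group needs $(1-o(1))m$ samples before it conveys more about a label than the group average and the norm do. The positive definiteness range of [1] lies far below this threshold. An accuracy guarantee for few samples must therefore use structure that white images lack. We have not treated correlated pixels, the locality kernels of [1], or the cost of decoding above the threshold.

## Appendix A. Supporting Definitions and Lemmas

Throughout, $m$ is sufficiently large, and

$$
\ell=\ln m,\qquad \rho=\ell/\sqrt m,\qquad \beta=\sqrt{2\ln N}.
$$

The notation $\tilde O$ hides constants and powers of $\ell$ that depend only on fixed parameters. A quantity is *negligible* if it is $O(m^{-k})$ for every $k$. Note that $m^a\le N\le m$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. Define

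$$
q(t)=N\varphi(t)\Phi(t)^{N-1},\qquad W_k=\{t\le k\ell:\ N\bar\Phi(t)\le k\ell^2\}\quad(k=1,2,3).
$$

We use the Mills bounds $t\bar\Phi(t)\le\varphi(t)\le2t\bar\Phi(t)$ for $t\ge1$. On $W_3$ they give

$$
t\ge\beta/2,\qquad N\varphi(t)=\tilde O(1),\qquad \Phi(t)^N\ge e^{-4\ell^2}. \tag{2}
$$

Taking logarithmic derivatives gives a *stability* property. For fixed $c>0$, moving $t\in W_3$ by $\eta\le m^{-c}$ multiplies each of $\varphi$, $\bar\Phi$, $\Phi^N$ and $q$ by $1+\tilde O(\eta)$.

If $t$ has density $q$, then $\Lambda=-N\ln\Phi(t)$ is standard exponential and $\mathbb Et^2=O(\beta^2)$. On $W_3$ we have $q\ge t\Lambda e^{-\Lambda}$ and $N\varphi\le2t\Lambda$. Hence, for an absolute constant $C$,

$$
\int_{W_3}q\,\big(\ln^+(2\beta/q)\big)^2\le C,\qquad \int_{W_3}(N\varphi)^2\Phi^N\le C\beta. \tag{3}
$$

Let $\Psi_\Sigma$ denote the distribution function of $\mathcal N(0,\Sigma)$.

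**Lemma 1** (standard tools).

1. *(Slepian [13, Section 4.2].) For correlation matrices with $\Sigma\le\Sigma'$ entrywise, $\Psi_\Sigma\le\Psi_{\Sigma'}$.*
2. *(Normal comparison [13, Theorem 4.2.1].) If $\Sigma$ is a correlation matrix with $|\Sigma_{ik}|\le1-\delta$ for $i\ne k$, then*
$$
\Psi_\Sigma(\mathbf t)\le\prod_i\Phi(t_i)+C_\delta\sum_{i<k}|\Sigma_{ik}|\exp\Big(-\frac{t_i^2+t_k^2}{2(1+|\Sigma_{ik}|)}\Big).
$$
3. *(Plackett [14].) Let $L_\Delta=\frac12\sum_{i,k}\Delta_{ik}\partial_i\partial_k$. Wherever $\Sigma+\theta\Delta$ is positive definite, $\partial_\theta\Psi_{\Sigma+\theta\Delta}=L_\Delta\Psi_{\Sigma+\theta\Delta}$.*
4. *(Gaussian series [15].) For $m\times N$ matrices $C_p$ and independent standard normal $\gamma_p$, we have $\mathbb P(\|\sum_p\gamma_pC_p\|\ge s)\le(m+N)e^{-s^2/(2\sigma^2)}$, where $\sigma^2=\max(\|\sum C_pC_p^\top\|,\|\sum C_p^\top C_p\|)$.*

**Definition 1.** For a unit vector $u\in\mathcal V$, let $A_u=\sum_g(gu)(gu)^\top$. Call $u$ *regular* if $\|A_u\|\le4\ell^2$ and $|\langle gu,u\rangle+\frac1{N-1}|\le\rho$ for all $g\ne I$.

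**Lemma 2.** *Let $U$ be uniform on the unit sphere of $\mathcal V$.*

1. *If $A$ is symmetric on $\mathcal V$, with $\operatorname{tr}A=0$ and $\|A\|\le1/4$, then $\mathbb Ee^{dU^\top AU}\le e^{2\|A\|_F^2}$.*
2. *For a unit vector $v\in\mathcal V$, $\mathbb Ee^{d\langle v,U\rangle^2/4}\le\sqrt2$.*
3. *The probability that $U$ is not regular is negligible.*

*Proof.* Let $Y$ be standard Gaussian in $\mathcal V$. Jensen's inequality over $|Y|^2$ gives $\mathbb Ee^{dU^\top AU}\le\mathbb Ee^{Y^\top AY}=\det(I-2A)^{-1/2}$. This proves parts 1 and 2.

For $g\ne I$, the trace of $g$ on $\mathcal V$ is $-m/N=-d/(N-1)$. Apply part 1 to $\pm\frac\rho{16}\big(\frac{g+g^\top}2+\frac I{N-1}\big)$. The correlation condition for $g$ then fails with probability at most $2e^{-d\rho^2/32}$.

The matrix with columns $gX$ is a Gaussian series with $C_p=[ge_p]_g$. Here $\sum C_p^\top C_p=mI$ and $\sum C_pC_p^\top=NI$. Outside a negligible event, its norm is at most $\ell\sqrt m$ and $r(X)\ge\sqrt m/2$. Projecting onto $\mathcal V$ and dividing by $r(X)$ gives the bound on $A_U$. ∎

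For an index list $\mathbf i=(i_1,\dots,i_j)$, let $|\mathbf i|$ be the number of *distinct* entries, and let $\partial_{\mathbf i}=\partial_{i_1}\cdots\partial_{i_j}$. If $k$ ranges over at most $2N$ values, then

$$
\sum_kN^{-|(\mathbf i,k)|}=O(N^{-|\mathbf i|}). \tag{4}
$$

Write $\|\Delta\|_{\max}$ for the largest absolute entry of a matrix.

**Lemma 3.** *Fix $c>0$ and integers $j,k\ge1$. Let $\Sigma$ be a covariance matrix, possibly singular, of size $N'\in[(1-m^{-c})N,\,2N]$, with $\|\Sigma-I\|_{\max}\le m^{-c}$. Let $t\in W_3$ and $\|\mathbf t-t\mathbf 1\|_\infty\le m^{-c}$. At $\mathbf t$, for every list $\mathbf i$ of length $j$:*

1. *$\Psi_\Sigma\le2\Phi(t)^N$.*
2. *$\partial_{\mathbf i}\Psi_\Sigma=\tilde O(N^{-|\mathbf i|})\,q(t)$.*
3. *If $\Sigma+\Delta$ satisfies the same hypotheses, then*
$$
\partial_{\mathbf i}\Psi_{\Sigma+\Delta}=\sum_{l<k}\frac1{l!}L_\Delta^l\partial_{\mathbf i}\Psi_\Sigma+\tilde O\big(\|\Delta\|_{\max}^kN^{-|\mathbf i|}\big)q(t).
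$$

*Proof.* We may assume $c\le a$. Suppose first that the covariance matrices are invertible.

For part 1, normalize the variances. By Slepian's inequality we may then raise all correlations to $\eta=2m^{-c}$. The resulting variables are $\sqrt{1-\eta}\,\gamma_i+\sqrt\eta\,\gamma_0$, with independent standard normal $\gamma_i$. Separating the event $\gamma_0<-\ell^2$ gives

$$
\Psi_\Sigma(\mathbf t)\le\bar\Phi(\ell^2)+\Phi(t+m^{-c/3})^{N'}.
$$

By (2) and stability, this is at most $(1+o(1))\Phi(t)^N$.

For part 2, we use induction on $j$, for all $c$ at once. Conditioning on coordinate $i=i_1$ gives

$$
\partial_i\Psi_\Sigma(\mathbf t)=\phi(t_i)\,\Psi_{\Sigma'}(\mathbf t_{-i}-t_iw).
$$

Here $\phi$ is the $\mathcal N(0,\Sigma_{ii})$ density, $w=\Sigma_{-i,i}/\Sigma_{ii}$, and $\Sigma'$ is the Schur complement. The new covariance and thresholds satisfy the hypotheses with $c/2$.

Let $\mathbf i'$ be $\mathbf i$ with all copies of $i$ removed. Then $\partial_{\mathbf i}\Psi_\Sigma$ is a sum of boundedly many terms of the form

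$$
\phi^{(l')}(t_i)\,(-w\cdot\nabla)^l\partial_{\mathbf i'}\Psi_{\Sigma'}.
$$

The first factor is $\tilde O(\varphi(t))$. The second is $\tilde O(N^{-|\mathbf i'|})\Phi(t)^N$, by part 1, the induction hypothesis, (2) and (4). Since $|\mathbf i'|=|\mathbf i|-1$, part 2 follows.

Part 3 is Taylor's formula along $\Sigma+\theta\Delta$. Plackett's identity gives the derivatives, and part 2 with (4) bounds the remainder.

In the singular case, add $\eta I$ to the covariances and let $\eta\downarrow0$. The distribution functions converge pointwise. Their derivatives up to any fixed order are uniformly bounded near $\mathbf t$, by part 2 with $c/2$. By the Arzelà–Ascoli theorem, the required derivatives converge to continuous derivatives of the limit, so all three statements persist. ∎

## Appendix B. Proof of Theorem 1

We may take $n=\lfloor(1-\epsilon)m\rfloor$, since discarding samples cannot increase total variation distance. Write a standard Gaussian vector of $\mathcal V$ as $Y=RV$, where $V$ is uniform on the sphere of radius $\sqrt d$ and $R=|Y|/\sqrt d$ is independent of $V$. We first estimate densities for $Y$ and then transfer the estimates to $V$.

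### B.1 One maximum

For regular $u$, let $\Sigma_u=(\langle gu,hu\rangle)_{g,h}$, and let $q_u$ be the density of $M(u,Y)$. Let

$$
\Sigma_*=\frac{NI-\mathbf 1\mathbf 1^\top}{N-1},
$$

and let $q_*$ be the density of the largest coordinate of $\mathcal N(0,\Sigma_*)$. With $D=\sum_g\partial_g$, these densities are $D\Psi_{\Sigma_u}(t\mathbf 1)$ and $D\Psi_{\Sigma_*}(t\mathbf 1)$. Lemma 3 gives, on $W_3$ and for fixed $j$,

$$
q_*=(1+\tilde O(1/N))\,q,\qquad q_*^{(j)}=\tilde O(q),\qquad q_u-q_*=\tilde O(\rho^2)\,q. \tag{5}
$$

For the last estimate, apply Lemma 3(3) with $k=2$ and $\Delta=\Sigma_u-\Sigma_*$. This matrix has zero diagonal, and it has zero row sums because $\sum_g gu=0$. The off-diagonal second derivatives of $D\Psi_{\Sigma_*}$ at $t\mathbf 1$ are all equal. Hence the linear term vanishes.

Each of $q$, $q_*$ and $q_u$ has negligible mass outside $W_1$. This follows from Lemma 3(1) for the lower tail and a union bound for the upper tail. Finally, put

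$$
\mathcal I=\int_{W_3}\frac{\big((tq_*(t))'\big)^2}{q_*(t)}\,dt=\tilde O(1).
$$

### B.2 Two maxima

For regular $u,u'$, define

$$
b_g=\langle gu,u'\rangle,\qquad B_{gh}=\langle gu,hu'\rangle=b_{h^{-1}g}.
$$

The matrix $B$ has zero row and column sums, and $\|B\|_F^2=N|b|^2$. We discard the null set of pairs for which three of the $2N$ vectors $gu,hu'$ are linearly dependent.

Summing over the locations of the two maxima shows that $(M(u,Y),M(u',Y))$ has density

$$
p(t,t')=\sum_{g,h}\varphi_{B_{gh}}(t,t')\,\pi_{gh}(t,t'). \tag{6}
$$

Here $\varphi_s$ is the standard bivariate normal density with correlation $s$. The factor $\pi_{gh}$ is the probability that the remaining variables of the two families are at most $t$ and $t'$ respectively, given $\langle gu,Y\rangle=t$ and $\langle hu',Y\rangle=t'$. The remaining variables have conditional laws without atoms, so $p$ is continuous.

**Lemma 4.** *Fix $c>0$ and $\delta_0\in(0,0.1]$, and put $\zeta=N^{-\delta_0/12}$.*

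1. *If $\|b\|_\infty\le m^{-c}$, then*
$$
\int_{W_3}\frac{p(t,t)}{q_*(t)}\,dt\le1+\frac{\mathcal I|b|^2}{2N}+\tilde O(\|b\|_\infty^3+\rho^3).
$$
2. *If $\|b\|_\infty\le1-\delta_0$, then $p(t,t)\le q(t)^2+\tilde O(\zeta)$ on $W_3$.*
3. *If $\|b\|_\infty=1-\delta$, then $\int_{W_3}p(t,t)\,dt\le C\beta/\sqrt\delta$, with $C$ absolute.*

*Proof of part 1.* The density $p$ is obtained from the joint distribution function of the $2N$ variables by applying $D$ in each block. Use Lemma 3(3) with $k=3$, starting from $\operatorname{diag}(\Sigma_u,\Sigma_{u'})$ and adding the cross-covariance $B$. This gives

$$
p(t,t)=q_uq_{u'}+v_u^\top Bv_{u'}+\tfrac12\operatorname{tr}(H_uBH_{u'}B^\top)+\tilde O(\|b\|_\infty^3)\,q,
$$

where $v_u$ and $H_u$ are the gradient and Hessian of $D\Psi_{\Sigma_u}$ at $t\mathbf 1$.

For the first term, write

$$
\frac{q_uq_{u'}}{q_*}=q_u+q_{u'}-q_*+\frac{(q_u-q_*)(q_{u'}-q_*)}{q_*}.
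$$

By (5), its integral over $W_3$ is at most $1+\tilde O(\rho^4)$.

Left multiplication in $\mathcal G$ preserves $\Sigma_u$, so $v_u$ is a constant vector. The second term is therefore zero.

For the third term, let $H_*$ be the corresponding Hessian for $\Sigma_*$. By Lemma 3 and (4), the absolute entries of $H_u$ sum to $\tilde O(q)$, and those of $H_u-H_*$ sum to $\tilde O(\rho q)$. Replacing both Hessians by $H_*$ thus costs

$$
\tilde O(\rho\|b\|_\infty^2)\,q=\tilde O(\rho^3+\|b\|_\infty^3)\,q.
$$

By exchangeability, $H_*=a_1I+a_2\mathbf 1\mathbf 1^\top$. To find $a_1$, differentiate the identity

$$
D\Psi_{\lambda\Sigma_*}(t\mathbf 1)=\lambda^{-1/2}q_*(\lambda^{-1/2}t)
$$

at $\lambda=1$, using Lemma 3(3). We obtain $Na_1=\operatorname{tr}(\Sigma_*H_*)=-(tq_*)'$. Since $B$ has zero row and column sums,

$$
\tfrac12\operatorname{tr}(H_*BH_*B^\top)=\tfrac12a_1^2\|B\|_F^2=\frac{|b|^2}{2N}\big((tq_*)'\big)^2.
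$$

Dividing by $q_*$ and integrating proves part 1.

*Proof of part 2.* Fix $g,h$, and let $P$ project onto the span of $gu$ and $hu'$. The conditioning in $\pi_{gh}(t,t)$ fixes $PY$, with

$$
|PY|=t\sqrt{2/(1+B_{gh})}=\tilde O(1).
$$

By regularity, $\sum_v|Pv|^2\le16\ell^2$, where $v$ runs over the $2N$ vectors. Drop the constraints for which $|Pv|>N^{-1/4}$. There are $\tilde O(\sqrt N)$ of these, and dropping them can only increase $\pi_{gh}$.

For the retained variables, conditioning changes the means by $\tilde O(N^{-1/4})$ and the covariances by at most $N^{-1/2}$. After standardization, their thresholds are $t+\tilde O(N^{-1/4})$ and their absolute correlations are at most $1-\delta_0/2$.

Apply Lemma 1(2), using $e^{-t^2/2}=\tilde O(1/N)$. Pairs with absolute correlation at most $\zeta$ contribute $\tilde O(\zeta)$ in total. Any other pair has original inner product at least $\zeta/2$ in absolute value. By regularity there are $\tilde O(N\zeta^{-2})$ such pairs. Each contributes

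$$
\tilde O\big(N^{-2/(2-\delta_0/2)}\big)=\tilde O(N^{-1-\delta_0/4})=\tilde O(\zeta^3/N).
$$

Together with stability, this gives $\pi_{gh}(t,t)\le\Phi(t)^{2N}+\tilde O(\zeta)$.

The same split, applied to $\varphi_s(t,t)=e^{-t^2/(1+s)}/(2\pi\sqrt{1-s^2})$, shows that every regular pair satisfies

$$
\sum_{g,h:\ |B_{gh}|\le1-\delta_0}\varphi_{B_{gh}}(t,t)\le(N\varphi(t))^2+\tilde O(\zeta). \tag{7}
$$

Substituting these two bounds in (6) proves part 2.

*Proof of part 3.* If $B_{gh}\ge-0.9$, drop constraints as above and also drop the entire second family. Lemma 3(1) then gives $\pi_{gh}(t,t)\le2\Phi(t)^N$. By (3), and by (7) with $\delta_0=0.1$, the terms of (6) with $|B_{gh}|\le0.9$ have total integral $O(\beta)$.

For each $h$, at most one $g$ has $|B_{gh}|>0.9$, since $B_{gh}^2+B_{g'h}^2\le1+|\langle gu,g'u\rangle|=1+o(1)$ for $g\ne g'$. So there are at most $N$ further terms. Those with $B_{gh}>0.9$ are at most $2\varphi(t)\Phi(t)^N/\sqrt\delta$. Those with $B_{gh}<-0.9$ are at most $e^{-10t^2}/\sqrt\delta\le N^{-5}/\sqrt\delta$. Their total integral is at most $3/\sqrt\delta$. ∎

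### B.3 The noise density

The argument for (6) also shows that $(M(u,V),M(u',V))$ has a bounded continuous density $\hat p$. By homogeneity, $p(t,t')=\mathbb E[R^{-2}\hat p(t/R,t'/R)]$.

Let $\mathcal E=\{|R-1|\le\rho\}$, whose complement has negligible probability. On $\mathcal E$ we have $RW_2\subset W_3$. Hence, for every function $\psi\ge0$,

$$
\int_{W_2}\hat p(s,s)\,\mathbb E\big[1_{\mathcal E}R^{-1}\psi(Rs)\big]\,ds\le\int_{W_3}p(t,t)\psi(t)\,dt. \tag{8}
$$

We choose the noise density to match this inequality when $\psi=1/q_*$:

$$
\omega(s)=\mathbb E\frac{1_{\mathcal E}}{Rq_*(Rs)},\qquad Z=\int_{W_2}\frac{ds}{\omega(s)},\qquad \hat q(s)=\frac{1_{W_2}(s)}{Z\,\omega(s)}.
$$

**Lemma 5.** *We have $\hat q=(1+\tilde O(N^{-1/2}))\,q$ on $W_2$, and*

$$
Z\le1-\frac{\mathcal I}{2d}+\tilde O(\rho^3).
$$

*Proof.* For $s\in W_2$, write $Rq_*(Rs)=q_*(s)(1+\eta_s)$. On $\mathcal E$, Taylor's formula, (5) and stability give

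$$
\eta_s=(R-1)\frac{(sq_*)'}{q_*}+\tilde O(\rho^2)=\tilde O(\rho).
$$

Expanding the reciprocal twice yields

$$
\frac1{\omega(s)}=q_*(s)\Big(1+\mathbb E[\eta_s\mid\mathcal E]-\operatorname{Var}(\eta_s\mid\mathcal E)+\tilde O(\rho^3)\Big).
$$

In particular $Z=1+\tilde O(\rho)$, and the first claim follows from (5).

For each $R$, the function $s\mapsto Rq_*(Rs)$ is a probability density. The first two terms therefore have total integral at most one. Since $\operatorname{Var}(R\mid\mathcal E)=1/(2d)+O(d^{-2})$,

$$
\operatorname{Var}(\eta_s\mid\mathcal E)=\frac1{2d}\Big(\frac{(sq_*)'}{q_*}\Big)^2+\tilde O(\rho^3).
$$

The part of $\mathcal I$ coming from $W_3\setminus W_2$ is negligible. Integration gives the second claim. ∎

### B.4 The truncated second moment

Let $V_1,\dots,V_n$ be independent copies of $V$, and put $\mathbf M(u)=(M(u,V_j))_{j\le n}$. The constant $\delta_0$ will be chosen below in terms of $\epsilon$, and $\zeta=N^{-\delta_0/12}$ as before. Let $\mathcal T$ be the open set of points $\mathbf s$ in the interior of $W_2^n$ that satisfy

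$$
\sum_j\ln^+\frac{\beta}{q(s_j)}<C_0n,\qquad \sum_j\ln^+\frac{\zeta^{1/2}}{q(s_j)}<\zeta^{1/4}n. \tag{9}
$$

For a large enough absolute constant $C_0$, uniformly over regular $u$,

$$
\mathbb P(\mathbf M(u)\notin\mathcal T)=\tilde O(\zeta^{1/4}). \tag{10}
$$

To see this, couple each $V_j$ to a Gaussian vector $Y_j=R_jV_j$. Outside a negligible event, every $M(u,Y_j)$ lies in $W_1$ and every $|R_j-1|\le\rho$. By stability, $M(u,V_j)$ then lies in the interior of $W_2$, and $q(M(u,V_j))\ge q(M(u,Y_j))/2$. Also $q_u\le2q$ on $W_1$.

By (3) and Chebyshev's inequality, the first condition in (9) fails with probability $O(1/n)$. For the second, use $q\ln^+(2\zeta^{1/2}/q)\le2\zeta^{1/2}$ and Markov's inequality. This proves (10).

For regular $u,u'$, define

$$
J(u,u')=\int_{\mathcal T}\prod_{j=1}^n\frac{\hat p(s_j,s_j)}{\hat q(s_j)}\,d\mathbf s,
$$

and set $J=0$ for all other pairs.

**Lemma 6.** *There is $\delta_0=\delta_0(\epsilon)$ such that, for independent uniform unit vectors $U,U'\in\mathcal V$,*

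$$
\mathbb E\,(J(U,U')-1)_+=\tilde O(N^{-1/2}).
$$

*Proof.* Fix a regular $u$ and average over $U'$. We use two bounds on $J$. First, (8) with $\psi=1/q_*$ gives

$$
J\le\Big(Z\int_{W_3}\frac{p(t,t)}{q_*(t)}\,dt\Big)^n. \tag{11}
$$

Second, let $(\kappa,\theta)$ be either $(\beta,C_0)$ or $(\zeta^{1/2},\zeta^{1/4})$. On $\mathcal T$ we have $\prod_jq(s_j)^{-1}\le e^{\theta n}\prod_j\max(q(s_j),\kappa)^{-1}$. Lemma 5, stability and (8) with $\psi=1/\max(q,\kappa)$ give

$$
J\le\Big(\big(1+\tilde O(N^{-1/2})\big)\,e^\theta\int_{W_3}\frac{p(t,t)}{\max(q(t),\kappa)}\,dt\Big)^n. \tag{12}
$$

*Large correlations: $\|b\|_\infty>1-\delta_0$.* Use (12) with $\kappa=\beta$ and Lemma 4(3). Then $J\le C_1^n(1-\|b\|_\infty)^{-n/2}$ for an absolute constant $C_1\ge1$. Each $b_g$ has density at most $\sqrt d\,(1-s^2)^{(d-3)/2}$, and $d-3-n\ge\epsilon m/2$. This regime therefore contributes at most

$$
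2N\sqrt d\;C_1^n\int_0^{\delta_0}\delta^{-n/2}(2\delta)^{(d-3)/2}\,d\delta\le2N\sqrt d\,\big(\sqrt2\,C_1\delta_0^{\epsilon/4}\big)^m.
$$

Choose $\delta_0\le0.1$ with $\sqrt2\,C_1\delta_0^{\epsilon/4}\le1/2$. The contribution is then negligible.

*Intermediate correlations: $\zeta^{1/10}<\|b\|_\infty\le1-\delta_0$.* Take $\kappa=\zeta^{1/2}$. By Lemma 4(2), the integral in (12) is at most $1+\tilde O(\zeta^{1/2})$, so $J\le\exp(2m\zeta^{1/4})$. By Lemma 2(2), this regime has probability at most $\sqrt2N\exp(-d\zeta^{1/5}/4)$. The product is negligible.

*Small correlations: $\|b\|_\infty\le\zeta^{1/10}$.* By (11), Lemma 4(1) and Lemma 5, we have $J\le e^{F+G}$, where

$$
F=\frac{n\mathcal I}2\Big(\frac{|b|^2}N-\frac1d\Big),\qquad 0\le G=\tilde O\big(m\|b\|_\infty^3+m^{-1/2}\big).
$$

Since $|b|^2=U'^\top A_uU'$, we can write $F=d\,U'^\top AU'$ with

$$
A=\frac{n\mathcal I}{2dN}\Big(A_u-\frac NdI\Big).
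$$

This operator is traceless on $\mathcal V$, because $\operatorname{tr}A_u=N$. By regularity, both $\|A\|$ and $\|A\|_F^2$ are $\tilde O(1/N)$. Lemma 2(1) gives $\mathbb Ee^{2F}\le1+\tilde O(1/N)$, and Jensen's inequality gives $\mathbb Ee^F\ge1$. Hence $\mathbb E(e^F-1)^2=\tilde O(1/N)$.

Where $\|b\|_\infty\le\rho$, we have $G=\tilde O(m^{-1/2})$. This part contributes $\tilde O(N^{-1/2})$ to $\mathbb E(J-1)_+$.

Where $\rho<\|b\|_\infty\le\zeta^{1/10}$, we have $2G\le d\|b\|_\infty^2/8$. By Lemma 2(2), the expectation of $e^{2G}$ over this part is at most

$$
\sum_g\mathbb E\big[e^{db_g^2/8};\,|b_g|>\rho\big]\le\sqrt2\,Ne^{-d\rho^2/8}.
$$

By Cauchy–Schwarz, its contribution is negligible. ∎

### B.5 Completion of the proof

Let $Q=\hat q^{\otimes n}$. For a measurable function $w$ from the unit sphere of $\mathcal V$ to $[0,1]$, put $\bar w=\mathbb Ew(U)$. Given $V_1,\dots,V_n$, define a measure of mass $\bar w$ by

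$$
P_w(\cdot)=\mathbb E_U\big[w(U)\,1\{\mathbf M(U)\in\cdot\}\big].
$$

Writing $\|\cdot\|_1$ for the total variation norm of a signed measure, we claim that

$$
\mathbb E\,\|P_w-\bar wQ\|_1=\tilde O(\zeta^{1/8})\quad\text{uniformly in }w. \tag{13}
$$

By Lemma 2(3), we may assume that $w$ vanishes on irregular vectors. Let $f_\tau$ be the density of $P_w$ convolved with the uniform law on $[-\tau,\tau]^n$. Independence of the $V_j$ gives

$$
\mathbb Ef_\tau(\mathbf s)^2=\mathbb E_{U,U'}\Big[w(U)w(U')\prod_j\hat p_\tau(s_j)\Big],
$$

where $\hat p_\tau(s)$ is the average of $\hat p$ over $[s-\tau,s+\tau]^2$. For fixed $u,u'$, it converges boundedly to $\hat p(s,s)$ as $\tau\downarrow0$.

A union bound over the locations of the maxima also gives

$$
\int\hat p_\tau(s)\,ds\le\frac{\mathbb P(|M(u,V)-M(u',V)|\le2\tau)}{2\tau}\le\frac{C_m}{\operatorname{dist}(u',\mathcal Gu)},
$$

with $C_m$ depending only on $m$. The $n$th power of the right side is integrable over $u'$, because $n<d-1$. Moreover, $1/\hat q$ is bounded on $W_2$. Dominated convergence yields

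$$
\lim_{\tau\downarrow0}\mathbb E\int_{\mathcal T}\frac{f_\tau^2}Q=\mathbb E[w(U)w(U')J]\le\bar w^2+\mathbb E(J-1)_+.
$$

Since $\mathcal T$ is open, (10) gives $\liminf_{\tau\downarrow0}\mathbb E\int_{\mathcal T}f_\tau\ge\bar w-\tilde O(\zeta^{1/4})$. Expanding the square and using Lemma 6, we obtain

$$
\limsup_{\tau\downarrow0}\mathbb E\int_{\mathcal T}\frac{(f_\tau-\bar wQ)^2}Q=\tilde O(\zeta^{1/4}).
$$

The two densities have equal mass, so Cauchy–Schwarz gives

$$
\|f_\tau-\bar wQ\|_1\le2\Big(\int_{\mathcal T}\frac{(f_\tau-\bar wQ)^2}Q\Big)^{1/2}+2\int_{\mathcal T^c}f_\tau.
$$

Total variation is lower semicontinuous under weak convergence. Fatou's lemma now proves (13).

To deduce the theorem, set

$$
U=\frac{X-\Pi X}{r(X)},\qquad V_j=\sqrt d\,\frac{X_j-\Pi X_j}{r(X_j)}.
$$

These vectors have the laws used above, and $U$ is independent of $(\Pi X,|X|)$. By (1),

$$
K_{best}(X_j,X)=K_{avg}(X_j,X)+\frac{r(X_j)\,r(X)}{m\sqrt d}\,M(U,V_j).
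$$

For a value $z$ of $(\Pi X,|X|)$ and a label $k$, let

$$
w_{z,k}(u)=\mathbb P\big(y=k\mid(\Pi X,|X|)=z,\ U=u\big).
$$

This function does not depend on $\mathcal S$. Given $\mathcal S$ and $z$, the joint law of $(y,\mathbf M(U))$ has components $P_{w_{z,k}}$, and that of $(y,\xi_1,\dots,\xi_n)$ has components $\bar w_{z,k}Q$. The same function of $(\mathcal S,z)$ converts $\mathbf M(U)$ into the true similarities and $(\xi_j)$ into $(\tilde K_j)$.

Summing (13) over $k$ and averaging over $z$ bounds the distance in Theorem 1 by $|\mathcal Y|\,\tilde O(N^{-\delta_0/96})$. The theorem follows with $c=a\delta_0/100$. ∎

## Appendix C. Proof of Theorem 2

We follow the dimension argument of [5, 7], with one of the two images held fixed. For $x\in\mathbb R^m$, consider the semialgebraic set

$$
\mathcal B=\{(x',x_1,\dots,x_n):\ x'\notin\mathcal Gx,\ K_{best}(x_j,x')=K_{best}(x_j,x)\text{ for all }j\}.
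$$

Given $x'\notin\mathcal Gx$, each $x_j$ must lie in one of the finitely many hyperplanes $(gx-hx')^\perp$. Hence $\dim\mathcal B\le m+n(m-1)$, which is less than $nm$ when $n>m$. The projection of $\mathcal B$ onto $(x_1,\dots,x_n)$ is therefore a null set. Integrating over $x=X$ proves the first claim.

A predictor can now select the lexicographically first solution $x'$ and apply the Bayes rule to it. For an invariant label law, this attains the Bayes error. ∎

## Appendix D. Extensions to Other Kernels

Fix $\gamma>0$ and an integer $k\ge1$, and let $n\le m$. Outside an event of exponentially small probability, $|\langle gX_j,X\rangle|<m/\gamma$ for all $g$ and $j$. Then

$$
\max_g\Big(1+\frac\gamma m\langle gX_j,X\rangle\Big)^k=\big(1+\gamma K_{best}(X_j,X)\big)^k.
$$

For every bandwidth $\sigma$, the best-fit RBF kernel satisfies

$$
\max_g\exp\Big(-\frac{|gX_j-X|^2}{2m\sigma^2}\Big)=\exp\Big(\frac{K_{best}(X_j,X)}{\sigma^2}-\frac{|X_j|^2+|X|^2}{2m\sigma^2}\Big).
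$$

A best-fit predictor can compute both right sides. Corollary 1 therefore holds, with a smaller $c$, for predictors that use these kernels, separately or together.
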